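# The Active-Index Estimate for the Fréchet Subdifferential of a Continuous Supremum Can Fail Almost Everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khlopin estimated the Fréchet subdifferential of a supremum of continuous functions by subgradients of those functions whose graphs pass near the considered point of the graph of the supremum. We ask whether one may keep only the functions that are almost active at the point itself. For every $d\ge2$ and $0<\beta<1/2$, we construct a sequence of $C^\infty$ functions on $\mathbb R^d$ whose supremum has modulus of continuity $\exp(-\log^\beta(1/r))$ and for which the strengthened estimate fails at almost every point. For an arbitrary continuous supremum on $\mathbb R^d$, we describe exactly the points where failure is possible. They form a countable set if $d=1$, lie on countably many Lipschitz hypersurfaces if the supremum is locally Lipschitz, and have zero area if $d=2$ and the supremum is locally Hölder.

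**Keywords:** supremum of continuous functions, Fréchet subdifferential, almost active indices, Nikodym set

**MSC** 49J52, 28A75

## Introduction

Let $f_\gamma:\mathbb R^d\to\mathbb R$ $(\gamma\in\Gamma)$ be continuous functions with a continuous supremum $f=\sup_{\gamma}f_\gamma$. By Khlopin's theorem [5, Theorem 1], each Fréchet subgradient of $f$ at $\hat x$ is approximated by convex combinations of subgradients $\zeta_i\in\hat\partial f_{\gamma_i}(x_i)$, where $x_i$ is close to $\hat x$ and
$$|f_{\gamma_i}(x_i)-f(\hat x)|<\varepsilon. \tag{0.1}$$
For uniformly Lipschitz families, Mordukhovich and Nghia [7] have instead
$$|f_{\gamma_i}(\hat x)-f(\hat x)|<\varepsilon. \tag{0.2}$$
The second condition selects the indices by evaluating the family at a single point. Remark 4 of [5] states that (0.2) is available when the family is equicontinuous, and also when $f$ and all $f_\gamma$ are merely continuous.

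The last assertion is incorrect, and a counterexample at one point is easy to give. Our subject is how large the set of such points can be. Starting from dimension two, it can have full measure, even for one sequence of smooth functions. On the other hand, mild regularity of $f$ alone restores (0.1) and (0.2) together at almost every point, with no equicontinuity of the family.

The reason is geometric. Failure at $\hat x$ requires a ray from $\hat x$ along which $f$ grows faster than a subgradient predicts, and this leads to Nikodym's sets of linearly accessible points [8]. Our example needs a quantitative version of such a set with an additional shielding property. It is built from Perron trees in the digit form used by Keich [3]. The idea of using the disjoint continuations of their branches comes from Fefferman [2]. The planar positive result adapts Córdoba's $L^2$ argument [1] by means of a scale-invariant weight.

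Section 1 collects the tools, and Section 2 states and discusses the two theorems. They are proved in Sections 3 and 4.

## 1. Basic Definitions and Preliminaries

We write $B$ for the closed Euclidean unit ball and $|A|$ for the Lebesgue measure of a set $A$. The letter $C$ denotes constants that may change from line to line. A vector $\zeta$ belongs to the Fréchet subdifferential $\hat\partial g(x)$ if $g(z)\ge g(x)+\zeta(z-x)-o(\|z-x\|)$. A Lipschitz hypersurface is the graph of a Lipschitz function over a hyperplane.

We need Khlopin's two-sided mean value inequality [4], [5, Proposition 1].

**Proposition 1.** *Let $g:\mathbb R^d\to\mathbb R$ be continuous, let $c<g(u')-g(u)$, and let $\varepsilon>0$. Then some $z\in[u,u']+\varepsilon B$ and $\zeta\in\hat\partial g(z)$ satisfy $c<\zeta(u'-u)$ and $|g(z)-g(u)|\le|c|+\varepsilon$.*

We also need the classical bound for the area of a Perron tree; compare [3]. Let $Z$ be a closed interval of length $12$. Let $s_0,\dots,s_n$, listed in increasing or decreasing order, divide $Z$ into $n$ equal parts. Put
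$$\ell_\tau(Y)=\sum_{i=1}^n\tau_i2^{-i}(s_i-Y),\qquad \tau\in\{-1,1\}^n. \tag{1.1}$$

**Proposition 2.** *The union over $\tau$ of the sets $\{(X,Y):Y\in Z,\ |X-\ell_\tau(Y)|\le30\cdot2^{-n}\}$ has area at most $C/n$.*

*Proof.* Let $Y$ lie between $s_{j-1}$ and $s_j$. The sum of the first $j$ terms in (1.1) takes at most $2^j$ values. The remaining terms contribute at most $\sum_{i>j}2^{-i}\cdot12(i-j+1)/n\le36\cdot2^{-j}/n$ in absolute value. So the section at height $Y$ has length at most $72/n+60\cdot2^{j-n}$. Multiply by $12/n$ and sum over $j$. ∎

## 2. The main results

Consider a family of continuous functions $f_\gamma$ with supremum $f$. For $\varkappa>0$, let $A_\varkappa(\hat x)$ be the union of the sets $\hat\partial f_\gamma(x)$ over all pairs $(\gamma,x)$ with
$$x\in\hat x+\varkappa B,\qquad |f_\gamma(\hat x)-f(\hat x)|<\varkappa.$$
Define $A'_\varkappa(\hat x)$ in the same way, with the additional requirement $|f_\gamma(x)-f(\hat x)|<\varkappa$. The estimate with condition (0.2), and the stronger one with both (0.1) and (0.2), read
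$$\hat\partial f(\hat x)\subset\bigcap_{\varkappa>0}\operatorname{cl}\operatorname{co}A_\varkappa(\hat x), \tag{2.1}$$
$$\hat\partial f(\hat x)\subset\bigcap_{\varkappa>0}\operatorname{cl}\operatorname{co}A'_\varkappa(\hat x). \tag{2.2}$$

**Theorem 1.** *Let $d\ge2$ and $0<\beta<1/2$. There is a countable family of $C^\infty$ functions on $\mathbb R^d$ with a bounded supremum $f$ such that*
$$|f(x)-f(x')|\le\exp\big(-\log^\beta(1/\|x-x'\|)\big)$$
*whenever $\|x-x'\|$ is sufficiently small, and such that, for almost every $\hat x$, the left-hand side of (2.1) is nonempty and its right-hand side is empty.*

For a continuous function $f$, let $\mathcal E(f)$ be the set of points $x$ for which there are $\xi\in\hat\partial f(x)$ and a unit vector $v$ with
$$\liminf_{t\downarrow0}\frac{f(x+tv)-f(x)}t>\xi v. \tag{2.3}$$

**Theorem 2.** *Let $f:\mathbb R^d\to\mathbb R$ be continuous. If $\hat x\notin\mathcal E(f)$, then (2.2) holds for every family of continuous functions with supremum $f$. If $\hat x\in\mathcal E(f)$, then (2.1) fails for some such family. Moreover:*

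*(a) if $d=1$, then $\mathcal E(f)$ is countable;*

*(b) if $f$ is locally Lipschitz, then $\mathcal E(f)$ is covered by countably many Lipschitz hypersurfaces;*

*(c) if $f$ is locally $\alpha$-Hölder, $0<\alpha\le1$, then $\mathcal E(f)$ has Hausdorff dimension at most $d-1+d(1-\alpha)$, and so is null for $\alpha>1-1/d$;*

*(d) if $d=2$ and $f$ is locally $\alpha$-Hölder for some $\alpha\in(0,1]$, then $\mathcal E(f)$ is null.*

We make several comments before the proofs.

**Remark 1.** Here is the one-point counterexample. On $\mathbb R$, take $f_0=0$ and $f_\gamma(x)=|x|-|x-\gamma|/|\gamma|$ for $\gamma\ne0$. Then $f(x)=|x|$, and $f_\gamma(0)=-1$ for $\gamma\neq0$. At $\hat x=0$, inclusion (2.1) would say $[-1,1]\subset\{0\}$. This affects neither Theorem 1 of [5] nor the equicontinuous case of Remark 4 there.

**Remark 2.** For finite $\Gamma$, Khlopin also obtains $|f_{\gamma_i}(x_i)-f_{\gamma_i}(\hat x)|<\varepsilon$ [5, (2.8)]. Together with (0.1), this gives (0.2) with $2\varepsilon$. By Theorem 1, for a countable smooth family it may be impossible to add this condition at almost every point.

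**Remark 3.** Assertions (a) and (b) are optimal. Let $H_1,H_2,\dots$ be Lipschitz hypersurfaces (points if $d=1$). The regularized distance $\Delta_j$ to $H_j$ is comparable to $\operatorname{dist}(\cdot,H_j)$, smooth off $H_j$, and Lipschitz with a constant depending only on $d$ [11, Chapter VI]. Put $f=\sum2^{-j}\Delta_j$ and let $x\in H_j$. The sum of the terms that are positive at $x$ is differentiable at $x$. The sum of the others is nonnegative, vanishes at $x$, and grows at least linearly along the axis of the graph $H_j$. Hence $\bigcup H_j\subset\mathcal E(f)$.

The closest earlier results known to us are the following.

- For uniformly locally Lipschitz families on an Asplund space, (2.1) holds everywhere, with the weak* closure [7, Theorem 3.1(ii)], [9, Corollary 3.9]. For equicontinuous families it follows from [5, Theorem 1]. In Theorem 2, the quantitative assumptions concern only the supremum.
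- For lower semicontinuous families, [6, Theorem 3.2] bounds the values $f_{\gamma_i}(x_i)$ only from above. The estimate [9, Theorem 3.8] uses finite sets of indices, of which only one member has to satisfy (0.2).
- The examples in [5, Remarks 5 and 6] use discontinuous functions and concern a single point.

## 3. The proof of Theorem 1

**Step 0. The geometric goal.** It suffices to treat $d=2$, since the functions may be taken independent of the other coordinates. We write points as $(x,y)$ and say that the direction $(a,1)$ has *slope* $a$. Fix $\lambda\in(2,1/\beta)$.

In Steps 1–4 we construct a compact set $K$ of positive area, a number $\rho\in(0,1/4]$, and a map $a:K\to[-1,1]$ with two properties at every $p\in K$. First,
$$\operatorname{dist}\big(p+s(a(p),1),K\big)\ge\exp\big(-C\log^\lambda(1/s)\big)\qquad(0<s\le\rho). \tag{3.1}$$
Second, for every $\varepsilon>0$ there are a compact interval $I\ni a(p)$ shorter than $\varepsilon$ and an open set $O\subset p+\varepsilon B$ such that
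$$K\cap\{p+s(b,1):b\in I,\ 0\le s\le\rho\}\subset O,\qquad a(K\cap O)\subset I. \tag{3.2}$$
Property (3.2) will allow one family of functions to serve all points simultaneously.

**Step 1. Two patterns.** A *cell* is a convex polygon $P$ with an assigned slope $a_P$. Its *width* $w(P)$ is the length of the interval $\{x-a_Py:(x,y)\in P\}$. Equivalently,
$$w(P)=\oint_{\partial P}(dx-a_P\,dy)^+. \tag{3.3}$$
A *pattern* consists of a rectangle $R$ in the $(X,Y)$-plane, a partition of $R$ into cells with disjoint interiors, and a compact set $S$, its *shadow*. Polygons with empty interior are omitted throughout.

*The ordinary pattern of order $n$.* Take $R=[-1,1]\times[-1,0]$ and $Z=[1,13]$, with the $s_i$ increasing. For $(X,Y)\in R$, the numbers $c_i=s_i-Y$ increase and lie in $[1,14]$. Put $r_0=X$. Successively let $\tau_i$ be the sign of $r_{i-1}$ (either sign at zero), and put $r_i=r_{i-1}-\tau_i2^{-i}c_i$. Induction gives $|r_i|\le2^{-i}c_i$, so
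$$|X-\ell_\tau(Y)|\le14\cdot2^{-n}. \tag{3.4}$$
The points that produce a given $\tau$ form a convex polygon, to which we assign the slope of $\ell_\tau$. Let $S$ be the union in Proposition 2. Then $|S|/|R|\le C/n$.

*The special pattern of order $n$ with parameter $L\ge2$.* Take $R=[-13,13]\times[-1/L,0]$ and $Z=[0,12]$, with the $s_i$ decreasing. Put $h=2^{-n}/L^2$.

For $Y\le-1/L^2$, the numbers $c_i=s_i-Y$ decrease and are at least $1/L^2$. If $\tau$ and $\tau'$ first differ at index $i$, then
$$|\ell_\tau(Y)-\ell_{\tau'}(Y)|\ge2\Big(2^{-i}c_i-\sum_{k=i+1}^n2^{-k}c_k\Big)\ge2h.$$
Thus the *strips*
$$\{|X-\ell_\tau(Y)|\le h,\ -1/L\le Y\le-1/L^2\}\subset R$$
have disjoint interiors. They are cells, with the slopes of the $\ell_\tau$. The trapezoids that complete them in this horizontal layer are cells with the slope of an adjacent strip. The remaining top layer of $R$ is one cell of slope $0$.

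Let $S$ be the union of the continuations $\{|X-\ell_\tau(Y)|\le h,\ -1/L^2\le Y\le12\}$. By Proposition 2, $|S|\le2L^{-4}+C/n$. Hence $|S|/|R|\le C(L^{-3}+L/n)$.

Each pattern has at most $C2^n$ cells, with slopes in $[-1,1]$ and total width at most $C$. For the ordinary pattern the last claim follows from (3.4). For the special one, note that the width of each trapezoid is at most the sum of its two horizontal sides.

**Step 2. Random partitions.** Put
$$t_m=2^{-m},\quad n_m=\lceil m^{\lambda-1}\rceil,\quad\theta_1=\tfrac12,\quad\theta_{m+1}=2^{-5n_m}\theta_m,\quad\delta_m=\sum_{l>m}\theta_l\le2\theta_{m+1}.$$
Call $m$ *special* if $m=2^i$ with $i\ge4$, and then put $L_m=\sqrt i$. Otherwise call $m$ *ordinary* and put $L_m=1$. At stage $m$ we use the corresponding pattern, of order $n_m$ and, if special, with parameter $L_m$.

Let $\mathcal P_0$ consist of the square $[0,1]^2$ with slope $0$. Given the partition $\mathcal P_{m-1}$ and $P\in\mathcal P_{m-1}$, consider the linear map
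$$T(X,Y)=(\theta_mt_mX+a_Pt_mY,\ t_mY).$$
It sends slope $b$ to slope $a_P+\theta_mb$. Tile the plane edge to edge by translates of $T(R)$, and shift the tiling by an independent random vector uniform in $T(R)$. Every tile carries a copy of the cells and of the shadow.

The intersections of these cells with $P$, with the transformed slopes, are the cells of $\mathcal P_m$ inside $P$. Let $S_m$ be the union, over all $P$, of the shadows of the tiles that meet $P$.

Let $N_m$ and $W_m$ be the expected number and the expected total width of the cells of $\mathcal P_m$. Put $z_m=t_mW_m+\theta_{m+1}N_m$.

Given $P$, the expected number of tiles meeting it is $|P-T(R)|/|T(R)|$, and $|T(R)|\ge\theta_mt_m^2/L_m$. After the shear that makes $a_P=0$, the tile is a rectangle of width at most $26\theta_mt_m$ and height at most $t_m$. Since $P$ is convex and has height at most $1$,
$$|P-T(R)|\le|P|+t_mw(P)+C\theta_m.$$
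The expected sum of these areas over $P$ is at most $1+Cz_{m-1}$. Therefore
$$N_m\le\frac{C2^{n_m}L_m}{\theta_mt_m^2}(1+z_{m-1}),\qquad\mathbb E|S_m|\le C\frac{|S|}{|R|}(1+z_{m-1}). \tag{3.5}$$

To estimate $W_m$, apply (3.3) to the new cells in $P$. Their sides on $\partial P$ contribute at most $w(P)+2\theta_m$. Their other sides contribute at most $\mu(P)$, where $\mu$ is the sum of the boundary measures in (3.3) over all cells of the shifted tiling. This periodic measure has mass at most $C\theta_mt_m$ per tile. Averaging over the shift, the mean of $\mu(P)$ is at most $C|P|L_m/t_m$. Thus
$$W_m\le W_{m-1}+2\theta_mN_{m-1}+CL_m/t_m.$$

As $n_m\ge m$, (3.5) gives $\theta_{m+1}N_m\le C4^{-m}L_m(1+z_{m-1})$. Consequently $z_m\le\frac34z_{m-1}+CL_m$ for large $m$, and
$$z_m\le C\sum_{l\le m}(3/4)^{m-l}L_l.$$
In particular, $z_m\le C\sqrt{\log(m+1)}$ for all $m\ge1$. Since the special stages are exponentially spaced, also $z_{m-1}\le C$ for special $m$. Now (3.5), Step 1, and $\lambda>2$ yield
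$$\sum_m\mathbb E|S_m|\le C\sum_m\frac{\sqrt{\log(m+1)}}{n_m}+C\sum_ii^{-3/2}<\infty. \tag{3.6}$$

**Step 3. Shielded points.** Let $m=2^i$ be special and $p\in P\in\mathcal P_{m-1}$. Call $p$ *shielded at stage $m$* if both of the following hold:

(i) the triangle with vertices $p$ and $p+(t_m/L_m)(a_P\pm2\theta_m,1)$ lies in the interior of $P$;

(ii) in the coordinates $(X,Y)$ of its tile, $p$ lies in the middle half $|X-\ell_\tau(Y)|\le h/2$ of a strip.

Choose $p$ uniformly in the square, independently of the shifts. By convexity, (i) fails only if a vertex leaves the interior of $P$. This happens on a subset of $P$ of area at most $2(t_m/L_m)(w(P)+2\theta_m)$. So (i) fails with probability at most $Cz_{m-1}/L_m\le C/\sqrt i$.

Condition (i) is determined by $p$ and the earlier stages. Given these, (ii) has probability
$$q_i=\frac{2^{n_m}h\,(L_m^{-1}-L_m^{-2})}{26/L_m}\ge\frac1{52\,i}.$$
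Fix $i_0\ge4$, and let $u_i$ be the probability that $p$ is shielded at none of the stages $2^{i_0},\dots,2^i$. Then
$$u_i\le u_{i-1}-q_i\big(u_{i-1}-C/\sqrt i\big).$$
The sequence $u_i$ is nonincreasing and $\sum q_i=\infty$, so its limit is zero.

By Fubini's theorem and (3.6), we may now fix the shifts so that $\sum|S_m|<\infty$ and almost every point of the square is shielded infinitely often.

**Step 4. The set $K$.** Choose an ordinary $m_0\ge6$ with $\sum_{m\ge m_0}|S_m|<1/2$, and put $\rho=12t_{m_0}$. Take a compact set $K\subset[0,1]^2$ of positive area whose points avoid all cell boundaries, avoid all $S_m$ with $m\ge m_0$, and are shielded infinitely often.

For $p\in K$, let $I_m(p)$ be the closed interval of radius $\delta_m$ centred at the slope of the cell of $\mathcal P_m$ containing $p$. These intervals are nested. Their common point is $a(p)\in[-1,1]$. In the coordinates of the stage-$m$ tile, the slopes in $I_m(p)$ differ from the slope of the cell by at most $\delta_m/\theta_m\le2^{1-5n_m}$.

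Let $m\ge m_0$ be ordinary and $b\in I_m(p)$. By (3.4), the ray from $p$ of slope $b$ stays within $28\cdot2^{-n_m}$ of $\ell_\tau$ up to height $Y=13$. For $s\in[3t_m,12t_m]$, the point $p+s(b,1)$ has height $Y\in[2,12]$. Since $|b|\le1$, it follows that
$$p+s(b,1)+\tfrac12\theta_mt_m2^{-n_m}B\subset S_m\qquad(3t_m\le s\le12t_m). \tag{3.7}$$
No two consecutive stages are special, so these intervals of $s$ cover $(0,\rho]$. The radius in (3.7) is at least $\exp(-Cm^\lambda)$. This proves (3.1).

Now let $p$ be shielded at a stage $m>m_0$. Put $I=I_m(p)$, and let $O$ be the interior of the cell of $\mathcal P_m$ containing $p$. Clearly $a(K\cap O)\subset I$.

Consider a ray from $p$ with slope in $I$. By (ii) and the inequality $13\cdot2^{1-5n_m}<h/2$, it satisfies $|X-\ell_\tau(Y)|<h$ up to height $12$. We follow it in three parts.

- Below height $-1/L_m^2$ it lies in the interior of the strip. By (i) and the inclusion $I\subset I_{m-1}(p)$, it also lies in the interior of $P$. So it lies in $O$.
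- From that height up to height $12$ it lies in $S_m$.
- For $6t_m\le s\le\rho$ it lies in the shadows of the ordinary stages from $m_0$ to $m-1$, by (3.7).

Hence, for $s\le\rho$, it meets $K$ only in $O$. Since $m$ can be arbitrarily large and $\operatorname{diam}O\le Ct_m$, property (3.2) follows.

**Step 5. The supremum.** The rational translates of $K$ cover almost all of the plane. By inner regularity, there are pairwise disjoint nonempty compact sets $K_1,K_2,\dots$, each contained in a translate of $K$, whose union has full measure. Each $K_j$ inherits a slope map $a$ with properties (3.1) and (3.2).

The function $\exp(-\log^\beta(1/r))$ is increasing and concave near $0$. Extend it from a small interval by a constant to obtain a bounded concave modulus $\omega$. Put $d_1=1$, $d_j=\operatorname{dist}(K_j,\bigcup_{i<j}K_i)$ for $j>1$, and
$$\varphi_j=\frac{2^{-j}}{1+\omega(d_j)/d_j}\,\omega(\operatorname{dist}(\cdot,K_j)),\qquad f=\sum_j\varphi_j.$$
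Then $f$ is nonnegative, bounded, and has modulus of continuity $\omega$.

Concavity gives $|\omega(r')-\omega(r)|\le|r'-r|\,\omega(r)/r$. So, for $p\in K_j$ and all $z$,
$$|\varphi_i(z)-\varphi_i(p)|\le2^{-i}\|z-p\|\qquad(i>j).$$
For $i<j$ the same holds with a constant depending on $j$.

By Rademacher's theorem, all $\varphi_i$ with $i\ne j$ are differentiable at almost every $p\in K_j$. By dominated convergence, so is their sum. Since $\varphi_j$ attains its minimum at $p$, we conclude that $\hat\partial f(p)\ne\varnothing$ for almost every $p$.

Put $F_j=f-\varphi_j/2\ge0$. By (3.1) and $\lambda\beta<1$, we have $\varphi_j(p+s(a(p),1))\ge s^{1/3}$ for small $s$, uniformly in $p\in K_j$. The sum of the other terms changes by $O(s)$. So there is a positive $\rho_j<\min(\rho,d_j)$ with
$$F_j(p+s(a(p),1))\ge f(p)+\sqrt s\qquad(p\in K_j,\ 0\le s\le\rho_j). \tag{3.8}$$

**Step 6. The family.** For every $p\in\mathbb R^2$ and $k\in\mathbb N$ we define a smooth function $g=g_{p,k}$ with
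$$g\le f-1/k,\qquad g(p)>f(p)-3/k. \tag{3.9}$$

*First type: $p\notin K_1\cup\dots\cup K_k$.* Put $g=\chi\cdot(f(p)-2/k)-2(1-\chi)$. Here $\chi$ is a smooth bump with values in $[0,1]$ and $\chi(p)=1$, whose support avoids $K_1,\dots,K_k$ and lies in $\{f>f(p)-1/k\}$.

*Second type: $p=(x_p,y_p)\in K_j$ with $j\le k$.* Take $I$ and $O$ from (3.2) for $K_j$, with $\varepsilon<1/k$ so small that (3.8) remains true for all slopes in $I$ up to an error $1/(2k)$. Let
$$D=\{p+s(b,1):b\in I,\ s\ge0\},\qquad \psi(s)=\operatorname{sgn}(s)\sqrt{|s|},$$
$$g^0(x,y)=f(p)-2/k+\psi(y-y_p)-M\operatorname{dist}((x,y),D).$$
Within the ball $p+\rho_jB$, the inequality $g^0<F_j-1/k$ holds on $D$, and the compact set $K_j\setminus O$ misses $D$. So, for large $M$, we have on this ball
$$g^0<F_j-1/k,\qquad g^0<-2\ \text{ on }K_j\setminus O.$$

Mollify $g^0$ with a radius less than $1/k$, small enough to keep these inequalities and the second inequality in (3.9). Call the result $g^1$. Put $g=\chi g^1-2(1-\chi)$, where $\chi$ is smooth, takes values in $[0,1]$, equals $1$ on $p+\frac12\rho_jB$, and is supported in $p+\rho_jB$.

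Then $g\le F_j-1/k$ everywhere, and $g\le-2$ on $K_j\setminus O$ and on each $K_i$ with $i<j$. The distance to $D$ does not increase in the directions $(b,1)$, $b\in I$. Therefore
$$g'(z)(b,1)\ge\frac1{2\sqrt{\|z-p\|+1/k}}\qquad(b\in I,\ \|z-p\|<\rho_j/2). \tag{3.10}$$

For each $k$, the open sets $\{g_{p,k}>f-3/k\}$ cover the plane. Keep a countable subcover for each $k$. The corresponding functions form our family, and its supremum is $f$.

Let $\hat x\in K_j$. Let $\varkappa>0$ be smaller than $1/j$, than $\rho_j/4$, and than each $\varphi_i(\hat x)/2$ with $i<j$. Suppose that $g=g_{p,k}$ satisfies $g(\hat x)>f(\hat x)-\varkappa$. Then $g(\hat x)>-2$, and (3.9) gives $1/k<\varkappa$, so $k>j$.

Thus $g$ is of the second type, with $p\in K_i$ for some $i$. The case $i>j$ is excluded because $g\le-2$ on $K_j$. The case $i<j$ is excluded because $g(\hat x)\le F_i(\hat x)<f(\hat x)-\varkappa$. Hence $i=j$ and $\hat x\in O$, which gives $a(\hat x)\in I$ and $\|\hat x-p\|<\varkappa$. By (3.10),
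$$\operatorname{cl}\operatorname{co}A_\varkappa(\hat x)\subset\Big\{\zeta:\ \zeta\,(a(\hat x),1)\ge\frac1{2\sqrt{3\varkappa}}\Big\}.$$
These half-planes have empty intersection as $\varkappa\downarrow0$. Theorem 1 is proved. ∎

## 4. The proof of Theorem 2

**Step 1. The pointwise criterion.** Let $\hat x\notin\mathcal E(f)$, $\xi\in\hat\partial f(\hat x)$, and $\varkappa>0$. By separation, it suffices to find, for each unit vector $v$ and each $\mu>\xi v$, some $\zeta\in A'_\varkappa(\hat x)$ with $\zeta v<\mu$.

There are arbitrarily small $t>0$ with $f(\hat x+tv)<f(\hat x)+\mu t$. For such $t$, choose $\gamma$ with
$$f_\gamma(\hat x)>f(\hat x)-t,\qquad f_\gamma(\hat x)+\mu t>f(\hat x+tv).$$
By the intermediate value theorem, some $u=\hat x+sv$ with $0<s\le t$ satisfies
$$-t<f_\gamma(u)-f_\gamma(\hat x)-\mu s<0.$$
Apply Proposition 1 to $f_\gamma$ with $u'=\hat x$, $c=-\mu s$, and $\varepsilon=t$. We get $z\in\hat x+2tB$ and $\zeta\in\hat\partial f_\gamma(z)$ with $\zeta v<\mu$ and $|f_\gamma(z)-f(\hat x)|\le(2|\mu|+3)t$. For small $t$, this $\zeta$ lies in $A'_\varkappa(\hat x)$.

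Conversely, let (2.3) hold at $\hat x$. Choose $\mu>\xi v$ and $\rho>0$ with $f(\hat x+tv)\ge f(\hat x)+\mu t$ on $[0,\rho]$. For large $M_k$, the function
$$g_k(x)=f(\hat x)-1/k+\mu\langle v,x-\hat x\rangle-M_k\operatorname{dist}(x,\hat x+\mathbb R_+v)$$
is smaller than $f$ on $\hat x+\rho B$. All its subgradients satisfy $\zeta v\ge\mu$.

Take the family consisting of the functions $\min(f,g_k)$ and the functions $f-\|\cdot-p\|/\|\hat x-p\|$ for $p\ne\hat x$. Its supremum is $f$. The functions of the second kind equal $f(\hat x)-1$ at $\hat x$. So $\xi\notin\operatorname{cl}\operatorname{co}A_\varkappa(\hat x)$ for $\varkappa<\min(1,\rho)$.

**Step 2. Reduction to accessible compact sets.** Fix $\xi_0\in\mathbb Q^d$, positive rationals $\sigma,\rho$, and a closed ball of diameter $\rho$ with rational centre. Put $g(x)=f(x)-\xi_0x$. Let $K$ consist of the points $x$ of this ball for which there is a unit vector $v(x)$ such that
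$$g(z)\ge g(x)-\sigma\|z-x\|\quad(z\in x+\rho B),\qquad g(x+tv(x))\ge g(x)+3\sigma t\quad(0\le t\le\rho).$$
These countably many compact sets cover $\mathcal E(f)$. It suffices to prove (a)–(d) for each of them.

Let $x,x'\in K$ and $z=x+tv(x)$ with $0<t\le\rho$. If $\|z-x'\|\le t$, then $g(x')\le g(x)+2\sigma t$, and so $g(z)-g(x')\ge\sigma t$. In particular, $z\notin K$. For $d=1$, every point of $K$ is therefore isolated from one side, which proves (a).

If $f$ is locally $\alpha$-Hölder and $q=1/\alpha$, the same inequality gives a constant $c\in(0,1]$ with
$$\operatorname{dist}(x+tv(x),K)\ge ct^q\qquad(x\in K,\ 0\le t\le\rho). \tag{4.1}$$

**Step 3. Assertions (b) and (c).** For small $t$, take a $(ct^{q-1}/2)$-net of unit vectors with at most $Ct^{-(q-1)(d-1)}$ elements. For $v$ in the net, put $K_v=\{x\in K:\|v(x)-v\|\le ct^{q-1}/2\}$.

Order any two points of $K_v$ so that $x'-x=sv+e$ with $s\ge0$ and $e\perp v$. If $s\ge t$, then (4.1) gives $cs^q\le\|e\|+cst^{q-1}/2$, and hence
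$$\|e\|\ge cs^q/2.$$
For $q=1$, the net can be chosen independently of $t$, so each $K_v$ lies on a Lipschitz graph. This is the classical cone argument [10, Chapter IX], and it proves (b).

In general, $K_v$ meets each cylinder parallel to $v$ with base of diameter less than $ct^q/2$ in a set of height at most $t$. So $K$ is covered by
$$Ct^{-(q-1)(d-1)}\cdot t^{-q(d-1)}\cdot t^{1-q}=C\,(t^q)^{-(d-1+d(1-\alpha))}$$
balls of radius $t^q$. This proves (c).

**Step 4. Assertion (d).** Let $d=2$ and suppose that $|K|>0$. After a rotation, the compact set $A$ of points of $K$ that satisfy (4.1) in some direction $(a,1)$ with $|a|\le1$ has positive area. The least such slope $a(p)$ is lower semicontinuous on $A$, hence measurable.

Fix $\varepsilon\in(0,1/2)$. Translating and dilating at a density point of $A$, we may assume that $|[-3,3]^2\setminus A|<\varepsilon$ and that, for some $c'\in(0,1]$,
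$$\operatorname{dist}(p+s(a(p),1),A)\ge c's^q\qquad(p\in A,\ 0\le s\le1).$$
Let $\delta\in(0,1/2)$, $J=\log(1/\delta)$, and $r=c'\delta^q/2$. For $p=(x,y)\in A_0=A\cap[0,1]^2$, define $G_p$ to be $1/(2rs)$ at the points
$$(x+sa(p)+e,\ y+s),\qquad\delta\le s\le1,\quad|e|\le r,$$
and zero elsewhere. Then $\int G_p=J$. The function $G=\int_{A_0}G_p\,dp$ vanishes outside $[-3,3]^2\setminus A$, and $\int G\ge J/2$.

Take $p=(x,y)$ and $p'=(x',y+u)$ in $A_0$ with $u\ge0$. Put $w=x'-x-ua(p)$ and $b=a(p')-a(p)$, so that $|w|\le2$. At height $y+u+s$, the supports of $G_p$ and $G_{p'}$ can meet only if $|w+sb|\le2r$. Therefore
$$\int G_pG_{p'}\le\frac1{2r(u+\delta)}\int_\delta^1\mathbf 1_{\{|w+sb|\le2r\}}\frac{ds}s.$$
The last integral never exceeds $J$. If $|w|\ge4r$, then, whatever $b$ is, it is at most
$$\log\frac{|w|+2r}{|w|-2r}\le\frac{8r}{|w|}.$$
Its integral with respect to $x'$ is thus at most $8rJ+16r\log(1/r)$. Also $\int_0^1du/(u+\delta)\le2J$. Integrating over $p$ and using the symmetry between $p$ and $p'$, we obtain
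$$\int G^2\le16J\big(J+2\log(1/r)\big).$$
By the Cauchy–Schwarz inequality, $J^2/4\le16\varepsilon J(J+2\log(1/r))$. Letting $\delta\downarrow0$ gives $\varepsilon\ge1/(64(1+2q))$. Since $\varepsilon$ was arbitrary, this is a contradiction. Theorem 2 is proved. ∎

## 5. Conclusion

For continuous suprema in dimension at least two, Khlopin's condition (0.1) cannot be replaced by activity at the base point, even for smooth functions and even after discarding a null set. For locally Lipschitz suprema, the replacement is possible outside countably many Lipschitz hypersurfaces, and this exceptional class is optimal.

In the plane, on the scale of moduli $\exp(-\log^\beta(1/r))$, the estimate can fail almost everywhere for $\beta<1/2$, whereas every Hölder modulus makes it valid almost everywhere. We have not settled the range $1/2\le\beta<1$, nor the Hölder exponents $\alpha\le1-1/d$ for $d\ge3$.
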